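# Beating the ergodic exponent with prescribed nonnegative matrices takes logarithmically many regularizations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far repeated matrix regularization can reduce the residual $\|y-Ty\|$ of a nonspreading, or nonexpansive, mapping $T$ of an infinite-dimensional Hilbert space. The schemes considered follow $m$ orbits of $T$, of total length $N$, and combine the iterates with convex weights fixed in advance. For starting points within distance one of a fixed point, we prove that the best worst-case residual lies between $\max\{8^{-m}(N+1)^{-1/2},(N+1)^{-1}\}$ and $C\max\{2^{-m/200}N^{-1/2},N^{-1}\}$, with $C$ an absolute constant. Hence no bounded number of such regularizations improves the order $N^{-1/2}$ of one Cesàro mean. For every $\alpha\in(\frac12,1]$, a number of order $\log N$ is necessary and sufficient for the rate $N^{-\alpha}$.

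**MSC:** 47H09; 47H25; 47J25; 65J15

**Keywords:** nonspreading mapping; Toeplitz matrix; Mann matrix; Cesàro means; asymptotic regularity; lower bound

## 1 Introduction and results

This section contains the statements, and Section 2 contains their proofs.

Throughout, $H$ is an infinite-dimensional real Hilbert space. Following Kohsaka and Takahashi [1], a mapping $T:H\to H$ is called *nonspreading* if

$$\|Tx-Ty\|^2\le\|x-y\|^2+2\langle x-Tx,y-Ty\rangle,\qquad \forall x,y\in H. \tag{1.1}$$

Such a mapping need not be continuous. Marino, Cianciaruso and Hussain [2] regularize it by the means

$$y_n=\sum_{k=0}^{n-1}b_{n,k+1}T^kx_n. \tag{1.2}$$

Here $(b_{n,k})$ is a *triangular-Toeplitz matrix*: it is lower triangular, its rows are nonincreasing probability vectors, and its columns tend to zero. Their basic lemma says that, if $\operatorname{Fix}(T)\ne\emptyset$ and $(x_n)$ is bounded, all weak cluster points of $(y_n)$ are fixed points. They combine (1.2) with a lower triangular stochastic matrix $(a_{n,k})$, as in Mann's original method [3], and with a contraction $f$:

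$$v_n=\sum_{k=1}^na_{n,k}x_k,\qquad x_{n+1}=\big(\mu_nf+(1-\mu_n)I\big)\sum_{k=0}^{n-1}b_{n,k+1}T^kv_n. \tag{1.3}$$

Under conditions on $\mu_n$ and $a_{n,n}$, this process converges strongly to the solution of a variational inequality on $\operatorname{Fix}(T)$.

These results allow many matrices besides the Cesàro matrix, but give no rates. We ask what can be gained by choosing the matrices well and by regularizing several times. Cesàro means need not converge in norm, even for firmly nonexpansive mappings [4], so we measure accuracy by the residual $\|y-Ty\|$.

A *scheme with $m$ orbits and $N$ evaluations* starts from $v_1=x$ and computes

$$v_{i+1}=\sum_{l=1}^{i}\sum_{t=0}^{n_l}\lambda^i_{l,t}\,T^tv_l,\qquad i=1,\dots,m, \tag{1.4}$$

where

- (S1) $n_1,\dots,n_m$ are nonnegative integers with $n_1+\dots+n_m\le N$;
- (S2) $\lambda^i_{l,t}\ge0$ and $\sum_{l,t}\lambda^i_{l,t}=1$ for each $i$;
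- (S3) the lengths and weights do not depend on $T$ or $x$.

The output is $S(T,x)=v_{m+1}$. We write $\mathfrak S(m,N)$ for the set of these schemes.

The mean (1.2) belongs to $\mathfrak S(1,n-1)$, and a composition of $m$ such means, of any lengths, has $m$ orbits. The first $n$ steps of (1.3), with $f\equiv x_1$, form a scheme in $\mathfrak S(n,n(n-1)/2)$. Halpern's iteration [5], anchored at $x$, averages after every evaluation and has $m=N$.

We recall what is known, with $R=\operatorname{dist}(x,\operatorname{Fix}(T))$. Baillon [6] proved weak convergence of the Cesàro means of a nonexpansive mapping with a fixed point. Their residual is $O(R/\sqrt N)$; see Brézis and Browder [7] and Freund and Kohlenbach [8, Section 4]. Kurokawa and Takahashi [9] proved the mean ergodic theorem for nonspreading mappings.

For nonexpansive mappings, Sabach and Shtern [10] and Lieder [11] obtained the better rate $O(R/N)$ with Halpern's iteration. Park and Ryu [12] proved this rate optimal, and Contreras and Cominetti [13] proved a lower bound of the same order for general Mann iterations in normed spaces. Yoon and Grimmer [14] study the family of exactly optimal methods.

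These lower bounds do not depend on the number of orbits, and they come from affine mappings. For an affine mapping, the residual of a Cesàro mean telescopes and is already $O(R/N)$. A stronger lower bound therefore needs nonlinear examples.

Our examples are first built as nonexpansive mappings. The following lemma makes them nonspreading.

**Lemma 1.1** *Let $U:H\to H$ be nonexpansive, and let $D\subset H$ satisfy $\langle x-Ux,y-Uy\rangle\ge0$ for all $x,y\in D$. Then there is a nonspreading mapping $T:H\to H$ with $T=U$ on $D$ and $\operatorname{Fix}(T)=\operatorname{Fix}(U)$.*

Our main result says that $m$ regularizations improve the ergodic rate by at most a factor exponential in $m$.

**Theorem 1.2** *Let $m\ge1$, $N\ge0$ and $S\in\mathfrak S(m,N)$. There are a nonspreading mapping $T:H\to H$ with $\operatorname{Fix}(T)=\{0\}$ and a unit vector $x$ such that $y=S(T,x)$ satisfies*

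$$\|y-Ty\|\ge\max\left\{\frac{8^{-m}}{\sqrt{N+1}},\ \frac1{N+1}\right\}. \tag{1.5}$$

*The same statement holds with "nonexpansive" in place of "nonspreading".*

The second term in (1.5) has the order known from [12, 13] and is included for completeness. The contribution is the first term. When the starting point may move, as in (1.2), one mapping works for all $n$.

**Corollary 1.3** *Let $S_n\in\mathfrak S(m_n,N_n)$ for $n\in\mathbb N$. There are a nonspreading mapping $T:H\to H$ with $\operatorname{Fix}(T)=\{0\}$ and unit vectors $x_n$ such that $y_n=S_n(T,x_n)$ satisfies*

$$\|y_n-Ty_n\|\ge8^{-m_n}(N_n+1)^{-1/2},\qquad\forall n\in\mathbb N.$$

*In particular, for each triangular-Toeplitz matrix there are such $T$ and $(x_n)$ for which the means (1.2) satisfy $\|y_n-Ty_n\|\ge1/(8\sqrt n)$ for every $n$.*

We next show that an exponential gain is available, and that it continues until the order $1/N$ is reached. To treat both classes together, put $\kappa=0$ for nonspreading mappings and $\kappa=\frac12$ for nonexpansive mappings. As for the hybrid mappings of [15], the defining inequality becomes

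$$\|Tx-Ty\|^2\le\|x-y\|^2+2(1-2\kappa)\langle x-Tx,y-Ty\rangle. \tag{1.6}$$

Let $T_\kappa=\kappa I+(1-\kappa)T$. Given $c\in H$ and an integer $k\ge1$, set

$$z_1=T^kc,\qquad z_{i+1}=\tfrac12\,(c+T^kz_i),\quad i=1,\dots,99,$$

and define

$$Q_kc=\frac1Z\left(\sum_{t=0}^{k-1}\frac{(t+\kappa)(2k-t)}{k(k+\kappa)}\,T_\kappa T^tc+\sum_{i=1}^{100}\sum_{t=0}^{k-1}T_\kappa T^tz_i\right), \tag{1.7}$$

where $Z$ is the sum of the coefficients in parentheses. Since $z_1$ lies on the orbit of $c$, this is a scheme with $100$ orbits and $101k$ evaluations. We take one long Cesàro mean and regularize it with *decreasing* lengths:

$$c_0=\frac1{k_0}\sum_{t=0}^{k_0-1}T_\kappa T^tx,\qquad c_j=Q_{k_j}c_{j-1},\qquad k_j=2^{-j}k_0. \tag{1.8}$$

**Theorem 1.4** *There is an absolute constant $C$ with the following property. For $\kappa\in\{0,\frac12\}$ and $m,N\ge1$, there is $S\in\mathfrak S(m,N)$ such that, for every $T:H\to H$ satisfying (1.6) with $\operatorname{Fix}(T)\ne\emptyset$ and every $x\in H$, the point $y=S(T,x)$ satisfies*

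$$\|y-Ty\|\le C\max\left\{\frac{2^{-m/200}}{\sqrt N},\ \frac1N\right\}\operatorname{dist}(x,\operatorname{Fix}(T)). \tag{1.9}$$

For either class of mappings, let

$$E(m,N)=\inf_{S\in\mathfrak S(m,N)}\ \sup\big\{\|y-Ty\|:\ y=S(T,x),\ \operatorname{dist}(x,\operatorname{Fix}(T))\le1\big\},$$

where the supremum is over $x$ and over $T$ in the class. Comparing (1.5) and (1.9) gives the following.

**Corollary 1.5** *For nonspreading mappings, and also for nonexpansive mappings:*

(i) *For each fixed $m$, $E(m,N)$ has exact order $N^{-1/2}$.*

(ii) *Let $\frac12<\alpha\le1$. If $E(m_N,N)=O(N^{-\alpha})$, then $m_N\ge\frac{2\alpha-1}{6}\log_2N-O(1)$. Conversely, $m_N=\lceil100(2\alpha-1)\log_2N\rceil$ gives $E(m_N,N)=O(N^{-\alpha})$.*

Thus the order $1/N$, which Halpern's iteration reaches for nonexpansive mappings with $N$ averaging steps, requires exactly order $\log N$ prescribed convex averages. To our knowledge, both the necessity and the sufficiency are new, also for nonexpansive mappings.

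## 2 Proofs

*Proof of Lemma 1.1* Put $B=I-U$. Nonexpansivity of $U$ means that

$$2\langle x-w,Bx-Bw\rangle\ge\|Bx-Bw\|^2,\qquad\forall x,w\in H. \tag{2.1}$$

For $y\in H$, let $Jy$ be the fixed point of the contraction $w\mapsto\frac12(y+Uw)$. Then $y-Jy=BJy$, and $\operatorname{Fix}(J)=\operatorname{Fix}(U)$. Define $T=U$ on $D$ and $T=J$ outside $D$. Clearly $\operatorname{Fix}(T)=\operatorname{Fix}(U)$.

If $x,y\in D$, then (1.1) follows from the hypotheses. For the other cases, write $a=x-Tx$ and $a'=y-Ty$. Then (1.1) is equivalent to

$$2\langle Tx-Ty,a-a'\rangle+\|a\|^2+\|a'\|^2\ge0. \tag{2.2}$$

If $x,y\notin D$, the first term is nonnegative by (2.1) applied to $Jx$ and $Jy$. If $x\in D$ and $y\notin D$, put $w=Jy$. Then $a=Bx$, $a'=Bw$ and $Tx-Ty=x-w-a$. By (2.1), the left side of (2.2) is at least

$$\|a-a'\|^2-2\langle a,a-a'\rangle+\|a\|^2+\|a'\|^2=2\|a'\|^2\ge0.\qquad\square$$

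The example for Theorem 1.2 starts from the shift, which also underlies the lower bounds in [12, 13]. The shift transports a jump along the coordinates, and averaging smooths this jump. We insert thresholds, at coordinates determined by the scheme, which restore a jump after each averaging.

*Proof of Theorem 1.2* **Step 1: a family of mappings.** Write the coordinates of $z\in\mathbb R^{N+1}$ as $z(0),\dots,z(N)$, and order vectors coordinatewise. For $\varepsilon_1,\dots,\varepsilon_N\ge0$, define

$$(Uz)(0)=0,\qquad (Uz)(j)=\big(z(j-1)-\varepsilon_j\big)_+,\quad 1\le j\le N.$$

This mapping is nonexpansive and order preserving, its coordinates are convex functions, and $\operatorname{Fix}(U)=\{0\}$. Hence

$$D=\{z: Uz\le z\}$$

is convex and $U$-invariant. It consists of nonnegative vectors and contains $\mathbf 1=(1,\dots,1)$.

Run $S$ for $U$ from $v_1=\mathbf 1$, and put $z_{i,t}=U^tv_i$ for $1\le i\le m+1$ and $t\ge0$. All these points lie in $D$. Thus, for every choice of the thresholds,

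$$z_{i,t+1}(j)=\big(z_{i,t}(j-1)-\varepsilon_j\big)_+\le z_{i,t}(j),\qquad 1\le j\le N, \tag{2.3}$$

and $z_{i,t+1}(0)=0$. The $j$th coordinates of these points depend only on $\varepsilon_1,\dots,\varepsilon_j$.

The sets

$$C_d=\{z:\ z(j)\ge1-\varepsilon_1-\dots-\varepsilon_j\ \text{ for } d\le j\le N\}$$

are convex and increase with $d$. Moreover $\mathbf 1\in C_0$ and $U(C_d)\subset C_{d+1}$. By induction, $v_{i+1}\in C_{n_1+\dots+n_i}$, and so

$$v_{m+1}(N)\ge1-\varepsilon_1-\dots-\varepsilon_N. \tag{2.4}$$

**Step 2: choice of the thresholds.** We choose the $\varepsilon_j$ successively, together with numbers $\delta_j>0$ and sets $L_j\subset\{2,\dots,m+1\}$, so that for $0\le j\le N$:

- (P1) if $i\in L_j$, then $v_i(j)\le\delta_j$;
- (P2) if $i\notin L_j$, then $v_i(j)\ge2\delta_j$, and every $z_{i,t}(j)$ is either $0$ or at least $2\delta_j$;
- (P3) $8^{-(m-|L_j|)}\le2\delta_j\le1-\varepsilon_1-\dots-\varepsilon_j$;
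- (P4) if $i\notin L_j$, then $(v_i-Uv_i)(j')\ge8^{-m}$ for some $j'\le j$.

Here $i$ ranges over $1,\dots,m+1$.

For $j=0$, let $r\ge0$ be the largest integer such that at least $r$ of the numbers $v_2(0),\dots,v_{m+1}(0)$ exceed $2^{-r}$. Put $\delta_0=2^{-r-1}$. By maximality, at most $r$ of them exceed $\delta_0$. So exactly $r$ exceed $2\delta_0$, and the others are at most $\delta_0$. Let $L_0$ be the set of indices of these others. Since $v_1(0)=1$ and $z_{i,t}(0)=0$ for $t\ge1$, properties (P1)–(P4) hold.

Suppose they hold for some $j<N$, and write $\delta=\delta_j$, $L=L_j$. Let $\hat z_{i,t}$ be the value that $z_{i,t}(j+1)$ would take if $\varepsilon_{j+1}=0$, and put $\hat v_i=\hat z_{i,0}$. By (2.3),

$$\hat z_{i,t+1}=z_{i,t}(j)\le\hat z_{i,t}. \tag{2.5}$$

Together with (P2), this gives

$$\hat v_i\ge2\delta\quad\text{and}\quad\hat z_{i,t}\in\{0\}\cup[2\delta,\infty)\qquad\text{for } i\notin L,\ t\ge0. \tag{2.6}$$

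If $\hat v_i\le\delta$ for all $i\in L$, we take $\varepsilon_{j+1}=0$, $\delta_{j+1}=\delta$ and $L_{j+1}=L$. All four properties persist.

Otherwise $\max_{i\in L}\hat v_i>\delta$, and we take $\varepsilon_{j+1}=\delta$. For $i\in L$, every $z_{i,t}(j)$ is at most $v_i(j)\le\delta$. Hence

$$z_{i,t}(j+1)=0\qquad\text{for } i\in L,\ t\ge1. \tag{2.7}$$

For $t\ge1$ we have $z_{i,t}(j+1)=(\hat z_{i,t}-\delta)_+$. So the inequality $z_{i,t}(j+1)\ge\hat z_{i,t}-\delta$ holds for $t\ge1$. It also holds for $v_1$, and by (S2) it passes successively to $v_2,\dots,v_{m+1}$. From (2.6) we obtain, for $i\notin L$ and $t\ge0$,

$$z_{i,t}(j+1)\ge\tfrac12\hat z_{i,t},\qquad v_i(j+1)\ge\delta,\qquad z_{i,t}(j+1)\in\{0\}\cup[\delta,\infty). \tag{2.8}$$

Fix $i\in L$, and split the convex combination defining $\hat v_i$ according to whether the orbit index $l$ belongs to $L$. By (2.8), the terms with $l\notin L$ contribute at most $2v_i(j+1)$. For the other terms, (2.5) gives $\hat z_{l,t}\le\hat v_l$. Therefore

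$$\hat v_i\le2v_i(j+1)+\max\{\hat v_l:\ l\in L,\ l<i\},$$

where an empty maximum is zero. Induction over $i\in L$ yields

$$\sum_{i\in L}v_i(j+1)\ge\tfrac12\max_{i\in L}\hat v_i>\frac\delta2. \tag{2.9}$$

Consequently, for some $r\ge1$, at least $r$ of the numbers $v_i(j+1)$, $i\in L$, exceed $2^{-r-1}\delta$. Indeed, otherwise the $r$th largest would be at most $2^{-r-1}\delta$ for each $r$, contradicting (2.9). Take the largest such $r$ and put

$$\delta_{j+1}=2^{-r-2}\delta.$$

By maximality, exactly $r$ of these numbers exceed $2\delta_{j+1}$, and the others are at most $\delta_{j+1}$. Remove those $r$ indices from $L$ to obtain $L_{j+1}$.

Property (P1) holds by construction. Property (P2) follows from (2.7) for the removed indices, and from (2.8) for $i\notin L$, because $2\delta_{j+1}\le\delta$. Property (P3) follows from

$$\delta_{j+1}\ge8^{-r}\delta,\qquad 2\delta_{j+1}+\varepsilon_{j+1}\le2\delta.$$

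Finally, for a removed index $i$, (2.7) and (P3) give

$$(v_i-Uv_i)(j+1)=v_i(j+1)\ge2\delta_{j+1}\ge8^{-m}.$$

This proves (P4) and completes the induction.

**Step 3: conclusion.** Let $y=v_{m+1}$. By (2.4) and (P3), $y(N)\ge2\delta_N$. Hence $m+1\notin L_N$ by (P1), and (P4) gives

$$\|y-Uy\|\ge8^{-m}.$$

If instead we take all $\varepsilon_j=0$, the coordinates of $y-Uy$ sum to $y(N)$, which is at least $1$ by (2.4). In that case $\|y-Uy\|\ge(N+1)^{-1/2}$.

Choose the better of the two examples. Since $\|\mathbf 1\|=\sqrt{N+1}$, conjugating $U$ by a dilation gives (1.5) with a unit starting vector. Identify $\mathbb R^{N+1}$ with a subspace of $H$, and precede $U$ by the orthogonal projection onto this subspace. This is the nonexpansive example.

For $z\in D$, the vector $z-Uz$ has nonnegative coordinates, so Lemma 1.1 applies. The resulting nonspreading mapping agrees with $U$ on $D$. All points of the scheme, including its output, lie in $D$, so the residual is unchanged. $\square$

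*Proof of Corollary 1.3* Place the finite-dimensional examples $(U_n,D_n,x_n)$ for the schemes $S_n$ in mutually orthogonal subspaces of $H$, with orthogonal projections $P_n$. Since $U_n0=0$, the mapping $U=\sum_nU_nP_n$ is well defined and nonexpansive, and $\operatorname{Fix}(U)=\{0\}$. Apply Lemma 1.1 with $D=\bigcup_nD_n$. For (1.2), take $m_n=1$ and $N_n=n-1$. $\square$

Theorem 1.4 rests on two lemmas. From now on $T$ satisfies (1.6). Given points $x_1,\dots,x_n$ and convex weights $b_1,\dots,b_n$, we call

$$c=\sum_sb_sT_\kappa x_s,\qquad g=\sum_sb_s(x_s-Tx_s),\qquad \eta=\frac12\sum_sb_s\big(\|x_s-c\|^2-\|Tx_s-c\|^2\big)$$

a *mean triple*. The first lemma is a form of the averaging argument used in [2, 7, 9]. The triple is analogous to the ergodic quantities of Monteiro and Svaiter [16].

**Lemma 2.1** *If $(c,g,\eta)$ is a mean triple, then*

$$\tfrac12\big(\|z-c\|^2-\|Tz-c\|^2\big)-\langle T_\kappa z-c,g\rangle+\eta\ge0,\qquad\forall z\in H. \tag{2.10}$$

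*Moreover, $\eta\ge0$ and $\|c-Tc\|^2\le4\|g\|^2+4\eta$.*

*Proof* Move the origin to $c$, and put $q(x)=\frac12(\|x\|^2-\|Tx\|^2)$. Expanding (1.6) gives

$$q(x)+q(z)\ge\langle T_\kappa x,z-Tz\rangle+\langle T_\kappa z,x-Tx\rangle.$$

Averaging over $x=x_s$ gives (2.10). Averaging again over $z=x_s$ gives $2\eta\ge0$. Finally, $z=0$ in (2.10) gives

$$\tfrac12\|T0\|^2\le\eta+\|T0\|\,\|g\|\le\eta+\tfrac14\|T0\|^2+\|g\|^2.\qquad\square$$

The second lemma shows that $Q_k$ doubles the weight of $\eta$ in a suitable energy, at a cost that is summable over dyadic $k$. As in performance estimation [17], the proof adds inequalities with nonnegative multipliers and checks the sign of a quadratic form.

**Lemma 2.2** *Let $k\ge128$, and let $(c_*,g_*,\eta_*)$ be a mean triple. Then there is a mean triple $(c,g,\eta)$ with $c=Q_kc_*$ and*

$$\|g\|^2+\frac7{2k}\,\eta\le\Big(1+\frac3k\Big)\|g_*\|^2+\frac7{4k}\,\eta_*. \tag{2.11}$$

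*Proof* Move the origin to $c_*$, and put $\beta=7/(2k)$ and $n=101k$. Let $x_1,\dots,x_n$ be the points to which $T_\kappa$ is applied in (1.7), in the order in which they are computed. Let $\tau_1,\dots,\tau_n$ be the list $0,\dots,k-1$ followed by $100$ copies of $k,\dots,2k-1$. Then

$$x_1=0,\qquad x_{s+1}=\frac{\tau_{s+1}}{\tau_s+1}\,Tx_s. \tag{2.12}$$

**Step 1: the weights.** For integers $\tau\ge0$, define

$$\omega(\tau)=\begin{cases}\dfrac{2k-\tau}{k(k+\kappa)},&\tau\le k,\\[2mm] \dfrac1{\tau+\kappa},&\tau\ge k,\end{cases}\qquad w(\tau)=(\tau+\kappa)\,\omega(\tau).$$

We have $w(\tau)=1$ for $\tau\ge k$, and

$$0\le w(\tau+1)-w(\tau)=\frac{2k-2\tau-1-\kappa}{k(k+\kappa)}\le\frac2{k+\kappa},\qquad 0\le\tau<k. \tag{2.13}$$

In particular $0\le w\le1$. Write $\omega_s=\omega(\tau_s)$, $w_s=w(\tau_s)$, $Z=\sum_sw_s$ and $b_s=w_s/Z$. Then $100k\le Z\le101k$. Let $(c,g,\eta)$ be the mean triple of the points $x_s$ with weights $b_s$, so that $c=Q_kc_*$.

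Put

$$\bar\tau=\sum_sb_s(\tau_s+1-\kappa),\qquad K=2+\beta\bar\tau,\qquad\theta_s=\frac{K\omega_s}Z.$$

The average of $\tau+1-\kappa$ over $k\le\tau<2k$ is $\frac{3k+1}2-\kappa$, and its values for $\tau<k$ lie in $[0,k]$. Hence $\frac{100}{101}\cdot\frac{3k}2\le\bar\tau\le\frac{3k+1}2$, and so $7\le K\le7.27$. Also

$$\sum_s\omega_s\le2+100\Big(\ln2+\frac1{2k}\Big)\le72.$$

Since $\beta(\tau_s+\kappa)\le7$, it follows that

$$\theta_s\ge\beta b_s,\qquad\sum_s\theta_s\le\frac{7.27\cdot72}{100k}\le\frac32\beta. \tag{2.14}$$

**Step 2: reduction to a quadratic form.** Define $u_s$ by $Tx_s=-(\tau_s+1)(g_*+u_s)$, and put $u_0=0$. By (2.12), $x_s=-\tau_s(g_*+u_{s-1})$. Set

$$h_s=(\tau_s+1)u_s-\tau_su_{s-1},\qquad h=\sum_sb_sh_s,\qquad\ell=\sum_sb_s(\tau_s+1)u_s.$$

Then

$$x_s-Tx_s=g_*+h_s,\qquad g=g_*+h,\qquad c=-\bar\tau g_*-\ell+\kappa h.$$

Consider the numbers

$$d_s=\tfrac12\big(\|x_s\|^2-\|Tx_s\|^2\big)-\langle T_\kappa x_s,g_*\rangle.$$

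Lemma 2.1, applied to $(0,g_*,\eta_*)$, gives $d_s+\eta_*\ge0$ and $\eta_*\ge0$. Substituting the expressions for $x_s$ and $Tx_s$, we find

$$d_s=(\tfrac12-\kappa)\|g_*\|^2-(\tau_s+\kappa)\langle g_*,h_s\rangle-\tfrac12\big((\tau_s+1)^2\|u_s\|^2-\tau_s^2\|u_{s-1}\|^2\big). \tag{2.15}$$

The definition of $\eta$ gives $\eta=\sum_sb_sd_s-\langle c,h\rangle$. After dropping the term $-\beta\kappa\|h\|^2$, we get

$$\|g\|^2+\beta\eta\le\|g_*\|^2+K\langle g_*,h\rangle+\langle h,h+\beta\ell\rangle+\beta\sum_sb_sd_s. \tag{2.16}$$

By (2.14), $\sum_s(\theta_s-\beta b_s)(d_s+\eta_*)\ge0$ and $\sum_s(\theta_s-\beta b_s)\le\beta/2$. Hence

$$\beta\sum_sb_sd_s\le\sum_s\theta_sd_s+\frac\beta2\eta_*. \tag{2.17}$$

With the convention $\tau_{n+1}=0$, put

$$e_s=\omega_s(\tau_s+1)^2-\omega_{s+1}\tau_{s+1}^2,\qquad 1\le s\le n.$$

Since $\theta_s(\tau_s+\kappa)=Kb_s$, formulas (2.14) and (2.15) give

$$\sum_s\theta_sd_s\le\frac{3\beta}4\|g_*\|^2-K\langle g_*,h\rangle-\frac K{2Z}\sum_se_s\|u_s\|^2. \tag{2.18}$$

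When (2.16)–(2.18) are combined, the terms $\pm K\langle g_*,h\rangle$ cancel. As $3\beta/4\le3/k$, inequality (2.11) will follow from

$$\langle h,h+\beta\ell\rangle\le\frac K{2Z}\sum_se_s\|u_s\|^2. \tag{2.19}$$

**Step 3: proof of (2.19).** Summation by parts gives $6h+\beta\ell=Z^{-1}\sum_sp_su_s$, where

$$p_s=(6+\beta)w_s(\tau_s+1)-6w_{s+1}\tau_{s+1}.$$

We check that every $e_s$ is positive and estimate $\sum_sp_s^2/e_s$. Write $\tau=\tau_s$. There are four cases.

(a) If $\tau<k$, then

$$e_s=\frac{(\tau+1)^2}{k(k+\kappa)},\qquad p_s=(\tau+1)\big[\beta w(\tau)-6\big(w(\tau+1)-w(\tau)\big)\big].$$

By (2.13), the bracket is a difference of two numbers in $[0,12/(k+\kappa)]$. So $p_s^2/e_s\le144$, and these indices contribute at most $144k$.

(b) If $k\le\tau\le2k-2$, then

$$e_s=\frac{(\tau+1)^2}{(\tau+\kappa)(\tau+1+\kappa)}\ge1,\qquad p_s=\beta(\tau+1).$$

These indices contribute at most $100\beta^2\int_k^{2k}t^2\,dt\le2900k$.

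(c) If $\tau=2k-1$ and $s<n$, then

$$e_s=\frac{4k^2}{2k-1+\kappa}-\frac{k^2}{k+\kappa}\ge k,\qquad p_s=6k+7.$$

Each of these $99$ indices contributes at most $37k$, since $k\ge128$.

(d) If $s=n$, then $e_s\ge2k$ and $p_s=12k+7$. This index contributes at most $73k$.

Altogether,

$$\sum_s\frac{p_s^2}{e_s}\le6780k\le10KZ.$$

Apply $4\langle X,Y\rangle\le\|X+Y\|^2$ with $X=5h$ and $Y=h+\beta\ell$, and then the Cauchy–Schwarz inequality:

$$\langle h,h+\beta\ell\rangle\le\frac{\|6h+\beta\ell\|^2}{20}\le\frac1{20Z^2}\Big(\sum_s\frac{p_s^2}{e_s}\Big)\sum_se_s\|u_s\|^2\le\frac K{2Z}\sum_se_s\|u_s\|^2.$$

This is (2.19). $\square$

*Proof of Theorem 1.4* Let $x^*\in\operatorname{Fix}(T)$ and $R=\|x-x^*\|$. By (1.6), $T$ maps the closed ball with center $x^*$ and radius $R$ into itself.

If $N<102\cdot128$, the scheme with output $x$ has residual at most $2R$, which suffices when $C$ is large enough. Otherwise, let $k_0$ be the largest power of two not exceeding $N/102$, and put

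$$M=\min\Big\{\Big\lfloor\frac{m-1}{100}\Big\rfloor,\ \log_2k_0-7\Big\}.$$

We use (1.8) with output $y=c_M$. All weights are nonnegative and fixed in advance. There are $1+100M\le m$ orbits and at most $k_0+101\sum_{j=1}^Mk_j\le102k_0\le N$ evaluations. After adding orbits of length zero if necessary, the scheme belongs to $\mathfrak S(m,N)$.

The points $x,Tx,\dots,T^{k_0-1}x$, with equal weights, give a mean triple $(c_0,g_0,\eta_0)$. The defining sums telescope, so

$$\|g_0\|=\frac{\|x-T^{k_0}x\|}{k_0}\le\frac{2R}{k_0},\qquad\eta_0\le\frac{\|x-c_0\|^2}{2k_0}\le\frac{2R^2}{k_0}.$$

Since $k_M\ge128$, Lemma 2.2 provides mean triples $(c_j,g_j,\eta_j)$ for $1\le j\le M$. The numbers $\Phi_j=\|g_j\|^2+\frac7{2k_j}\eta_j$ satisfy

$$\Phi_0\le\frac{11R^2}{k_0^2},\qquad\Phi_j\le\Big(1+\frac3{k_j}\Big)\Phi_{j-1}.$$

As $\sum_{j=1}^M3/k_j\le6/128$, we have $\Phi_M\le12R^2/k_0^2$. By Lemma 2.1,

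$$\|y-Ty\|^2\le4\|g_M\|^2+4\eta_M\le2k_M\Phi_M\le\frac{24R^2k_M}{k_0^2}.$$

Finally,

$$k_M\le\max\{128,\ 2^{1-m/100}k_0\},\qquad k_0>\frac N{204}.$$

Taking square roots and the infimum over $x^*$ gives (1.9). $\square$

**Remark 2.3** The strong convergence proof for (1.3) in [2, Theorem 1.2] uses two properties of the regularized points $y_n$. The first is $\|y_n-x^*\|\le\|v_n-x^*\|$ for $x^*\in\operatorname{Fix}(T)$. The second is that their weak cluster points are fixed. Replace the Toeplitz mean by $y_n=S_n(T,v_n)$, where $S_n$ is the scheme of Theorem 1.4 with $N=n$ and $m=\lceil100\log_2(n+1)\rceil$. The first property follows from (S2). The second follows from (1.9) and the demiclosedness of $I-T$ at zero [18]. So that theorem remains valid when $\operatorname{Fix}(T)\neq\emptyset$, with the additional estimate $\|y_n-Ty_n\|=O(1/n)$.

**Remark 2.4** The best base of the exponential in $m$, which lies between $2^{1/200}$ and $8$, is not determined here. The proof of Theorem 1.2 uses both (S2) and (S3). It makes no assertion about signed weights, about weights computed from the iterates, or about the smaller class of firmly nonexpansive mappings.
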